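# Mind the Gap! The Error of Explicit Equilibrium Matching Is Its Speed at the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium matching (EqM) trains a time-invariant field whose flow should come to rest on the data. Querol, Hayashi, and Nagahara proved that its explicit-energy variant (EqM-E) can have an irreducible regression error, and observed separately that its sampler does not slow down. We prove that these are the same phenomenon. For every bounded image distribution, in the limit of high resolution, the mean squared gradient that an optimal energy must retain at the data *equals* its regression gap under the linear schedule. Under all three standard schedules, both quantities are comparable to one functional, which measures how much the image norm varies along the data. On a connected data manifold of nonconstant norm, the optimal EqM-E sampler stays away from a set of images of positive probability. For analytic data, that probability can be taken arbitrarily close to one. Neither a bounded stopping rule nor a bounded gain added after training repairs this. Exact sampling returns if the energy is refitted together with a conformal gain, or if one extra coordinate places the data on a sphere.

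## I. Introduction

Energy-based generation promises a single scalar function that both scores images and produces them by descent. Equilibrium matching [1] approaches this goal by regression. It fits one vector field to a target that points along the segment between noise and an image and vanishes at the image. Real images should therefore be stationary, and running the sampler longer should do no harm.

This works well when the network outputs the field directly (implicit EqM), and less well when the field is the gradient of an energy (EqM-E). Querol *et al.* [2] showed that the optimal field can have an asymmetric Jacobian, which forces a positive regression gap. They also measured the normalized field near real images. It falls to 0.22 for implicit EqM but stalls at 1.44 for EqM-E, whose samples become oversaturated. Their conformal EqM (CEqM) uses the field $m\nabla E$, with a positive gain $m$ that acts as a brake.

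Their analysis does not determine the size of the gap or its effect on samples. Nor does a gap, on its face, explain a missing brake. Gradient fields can vanish on the data, and the error could lie entirely at high noise. Finally, their ablation leaves open whether the gain helps only by slowing the sampler or also by changing the learned energy.

We settle these questions for the population objective at high resolution. Our contributions are as follows.

1. We prove an exact law equating the gap with the residual squared speed at the data, and characterize both up to constants. The only assumption on the image distribution is boundedness (Theorem 1).
2. We show that, under the linear schedule, the optimal energy favors images of large norm whatever their likelihood (Theorem 2).
3. We prove that on a connected data manifold, EqM-E samples correctly if and only if the image norm is constant. A gain can repair it, but only by changing the energy (Theorem 3).

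## II. Related Work

### A. Autonomous Generative Models

Sun *et al.* [3], Kadkhodaie *et al.* [4], and Sahraee-Ardakan *et al.* [5] explain noise-unconditional models through the identifiability of the noise level in high dimension. We use this mechanism to pass to the limit. Wang and Du [1] prove that a finite training set is stationary for the optimal *implicit* field.

Beckmann Transport Models [6] and Equilibrium Flow Maps [7] obtain exact autonomous transport onto manifolds after reweighting the EqM loss. The former also treats gradient fields, assuming that they point toward the data near it. We borrow the source–sink equation of [6], but study the unweighted loss of [1], [2], for which we show that the optimal gradient points *along* the data.

### B. Descent on Learned Energies

Wang, Xue, and Dixon [8] show that deterministic descent does not preserve the Gibbs law of an energy and concentrates on its critical points. That does not decide the EqM case, since EqM is designed to make the whole data manifold critical. Yang *et al.* [9] integrate the regression error along interpolation segments to control energy differences, a step we also use.

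### C. Projection onto Gradient Fields

For time-conditioned models, the rotational part of a field does not affect the marginals [10], [11]. Theorem 3 shows that discarding it does affect EqM. Our tools come from the calculus of variations: relaxed gradients with respect to a measure [12], [13], and domain variations in the tradition of Rellich's identity [14]. The compactness argument for trajectories follows the approach of [15].

## III. Preliminaries

### A. Equilibrium Matching at High Resolution

An image is a random element $y\sim\mu$ of a separable Hilbert space $H$, such as $L^2([0,1]^2)$. We assume only that

$$\ell:=\sqrt{1+|y|^2}\le L\quad\text{almost surely.}$$

Let $P_D$ project onto the first $D$ vectors of an orthonormal basis, and let $\mu_D$ be the law of $P_Dy$. At resolution $D$ the data are $x=\sqrt D\,P_Dy$, which corresponds to $D$ pixels with intensities of order one.

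We divide inputs and fields by $\sqrt D$ and energies by $D$. Field norms are then the normalized norms reported in [2]. With independent $\gamma\sim\mathcal U[0,1]$ and $\xi\sim\mathcal N(0,I_D/D)$, the input and the loss per coordinate are

$$z=\gamma P_Dy+(1-\gamma)\xi,\qquad \mathcal L_D(F)=\mathbb E\,\big|F(z)-c(\gamma)(\xi-P_Dy)\big|^2. \tag{1}$$

We consider the schedules

$$c(\gamma)=\lambda\big[(1-\gamma)-\beta(a-\gamma)_+\big],\qquad \lambda>0,\quad 0<a<1,\quad 0\le\beta<1/a. \tag{2}$$

They include the linear schedule ($\beta=0$), the truncated schedule ($\beta=1$), and the piecewise schedule used in [2] ($a=0.8$, $\beta=1.15$).

### B. Gap, Speed, and Norm Variation

An *energy* is a function $E\in C^1(\mathbb R^D)$ with $\mathcal L_D(\nabla E)<\infty$. A sequence $E_D$ is *asymptotically optimal* if $\mathcal L_D(\nabla E_D)-\inf_E\mathcal L_D(\nabla E)\to0$. Define the **gap** and the **residual squared speed** by

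$$\Gamma=\lim_{D\to\infty}\inf_E\mathcal L_D(\nabla E),\qquad B=\inf_{(E_D)}\ \liminf_{D\to\infty}\mathbb E|\nabla E_D(P_Dy)|^2,$$

where the last infimum runs over asymptotically optimal sequences. Thus $B$ is the best braking that any well-trained energy achieves at clean images. For slightly noisy images, set

$$B_t=\lim_{D\to\infty}\mathbb E\big[|\nabla E_D(z)|^2\,\big|\,\gamma>1-t\big].$$

The **norm variation** of the data is

$$\mathcal K=\inf_k\ \mathbb E\big[(k(y)-|y|^2)^2+|\nabla k(y)|^2\big],$$

over $C^1$ functions $k$ on $H$ whose gradient is bounded on bounded sets. It vanishes if $|y|$ is constant or $\mu$ has finite support. If $\mu$ satisfies a Poincaré inequality $\operatorname{Var}k\le C_P\,\mathbb E|\nabla k|^2$, the triangle and Cauchy–Schwarz inequalities give

$$\frac{\operatorname{Var}|y|^2}{1+C_P}\le\mathcal K\le\operatorname{Var}|y|^2. \tag{3}$$

## IV. Why Explicit Energies Cannot Brake: The Gap Is the Speed

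We state the results here and explain their mechanism. The proofs are in Appendices A–E.

### A. What an Optimal Energy Must Do at the Data

**Theorem 1 (Gap equals speed).** *Let $\mu$ be any bounded image distribution and $c$ any schedule (2). The optimal implicit and conformal losses tend to zero. The limits $\Gamma$ and $B_t$ exist, and $B_t$ is the same for all asymptotically optimal sequences. Moreover:*

*(i) For the linear schedule,*

$$B=\lim_{t\to0}B_t=\Gamma .$$

*(ii) For every schedule, $\liminf_{t\to0}B_t\ge B$, and*

$$C^{-1}\mathcal K\le\Gamma\le C\mathcal K,\qquad C^{-1}\mathcal K\le B\le C\mathcal K,$$

*where $C$ depends only on the schedule and on $L$.*

An optimal explicit energy can therefore brake exactly when $\mathcal K=0$. Otherwise its unnormalized gap has order $D$, the same order as the loss of the zero field. The theorem applies to every architecture whose loss per coordinate is optimal up to $o(1)$.

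### B. Where the Law Comes From

At high resolution, $\xi$ is nearly a unit vector orthogonal to the image. Corrupted samples then fill a cone whose apex is pure noise and whose base is the data. The ray to $y$ has length $\ell$, and the target travels along it at speed $c(\gamma)\ell$. When neighboring rays have different lengths, this field is not a gradient.

Projection onto gradients preserves the normal component of a field at the boundary, but not its tangential component. The optimal energy thus stops samples from crossing the base and lets them slide along it.

For the linear schedule, the target is invariant under dilation of the cone, up to a gradient. The cone cut at height $s$ therefore has gap $s\Gamma$. The derivative of this gap in $s$ is the squared error on the base. Since the target vanishes there, that error is the speed.

### C. What the Energy Measures

**Theorem 2 (The energy favors large norms).** *Let $c(\gamma)=1-\gamma$, and suppose that $|y|$ is not almost surely constant. There is $\kappa>0$, depending only on the law of $|y|$, such that every asymptotically optimal sequence satisfies*

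$$\lim_{D\to\infty}\operatorname{Cov}\big(E_D(P_Dy),\,1/\ell\big)\ge\kappa .$$

The bound holds even if the images of large norm are the least likely ones. It is consistent with two observations in [2]. Prolonged descent oversaturates images, and the energy detects averages of two images, which have smaller mean squared norm, better than any other out-of-distribution set. Those experiments use other schedules, so the comparison is only suggestive.

## V. What the Gain Repairs

### A. Sampling on a Data Manifold

For the dynamics we add one assumption.

**(M)** $\mu$ has a smooth positive density on a compact, connected, smooth submanifold $M\subset H$ without boundary, of finite positive dimension.

The sampler solves $\dot X_t=-F(X_t)$ from $X_0=\xi$, and is frozen if it hits $P_DM$. The *optimal EqM-E field* is the $L^2$ limit of the gradients of any loss-minimizing sequence of energies at fixed $D$. We call a sequence of fields *exact* if

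$$\lim_{t\to\infty}\limsup_{D\to\infty}W_1\big(\operatorname{law}X_t,\ \mu_D\big)=0,$$

where $W_1$ is the Wasserstein distance.

**Theorem 3 (Collapse and repair).** *Assume (M), and let $c$ be any schedule (2).*

*(i) The optimal EqM-E fields are exact if and only if $|y|$ is constant on $M$.*

*(ii) If $|y|$ is not constant, there is $\delta>0$ such that their samplers satisfy*

$$\liminf_{D\to\infty}W_1\big(\operatorname{law}X_{T_D},\ \mu_D\big)\ge\delta$$

*for every sequence of random times $T_D$ that is bounded in probability.*

*(iii) If, in addition, $M$ and the density are real-analytic, then for every $\varepsilon>0$ there are $\eta>0$ and a compact $K\subset M$ with $\mu(K)\ge1-\varepsilon$ such that, for all such $T_D$,*

$$\limsup_{D\to\infty}\mathbb P\big(\operatorname{dist}(X_{T_D},P_DK)<\eta\big)\le\varepsilon .$$

*(iv) The optimal implicit fields are exact. There are also smooth, positive, uniformly bounded gains $m_D$ for which the fields $m_D\nabla E$ that minimize*

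$$\mathbb E\Big[m_D(z)^{-1}\big|m_D(z)\nabla E(z)-c(\gamma)(\xi-P_Dy)\big|^2\Big] \tag{4}$$

*are exact and have $\mathcal L_D\to0$.*

As for EqM-E, the minimum in (4) is taken over the $L^2$ closure of the gradients. The proof is in Appendices F and G.

### B. Braking Versus Shaping

The times $T_D$ may depend on the whole trajectory. Part (ii) therefore covers the gradient-norm stopping rule of [1] with any fixed time budget. It also covers a uniformly bounded positive gain applied after training, since such a gain only changes the clock. Slowing the EqM-E sampler cannot make it exact. A successful gain must change the energy, as it does in (4).

The objective (4) measures the CEqM error in the conformal metric $m^{-1}I$ of [2]. Its weight is related to the weight $1/c(\gamma)$ of [6], [7], but depends on the input.

### C. One Extra Coordinate

Replace $y$ by $(\sqrt{L^2-|y|^2},\,y)$, with the new coordinate placed first in the basis. The lifted data have constant norm, and (M) is preserved. By Theorems 1 and 3, plain EqM-E then has zero limiting gap, can brake, and is exact. Dropping the coordinate returns samples of the original data.

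**Table I.** High-resolution behavior under (M) when the image norm is not constant.

| Model | Loss | Squared field near the data | Exact |
|---|---|---|---|
| Implicit EqM | $0$ | $0$ | Yes |
| EqM-E | $\Gamma>0$ | $\ge B>0$ | No |
| CEqM fitted by (4) | $0$ | $0$ | Yes |
| EqM-E with one extra coordinate | $0$ | $0$ | Yes |

## VI. Conclusion

At high resolution, the regression gap of EqM-E, its residual field at the data, and its sampling bias have one cause: the image norm varies along the data. A conformal gain can absorb this variation during training, and a spherical lift removes it.

Our results concern population losses, a fixed image distribution, and continuous-time sampling. They give no rate in $D$. Theorem 3 concerns exact minimizers and does not cover time budgets that grow with $D$. We have not run experiments. The identity $B=\Gamma$ has no free constant and could be tested directly on trained models.

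## Appendix A. Notation and the Limiting Problem

We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors. Points of $\mathcal H=H\times\mathbb R$ are written $(u,\tau)$. Set

$$Y=(y,1),\qquad p=\gamma Y,\qquad R=|p|=\gamma\ell,\qquad V=c(\gamma)Y .$$

Let $\nu$ be the law of $p$ and $\mathbb L=L^2(\nu;\mathcal H)$. Since $p$ determines $(\gamma,y)$ almost surely, $Y$ and $V$ belong to $\mathbb L$. Note that $\nabla R=Y/\ell$. For $W\in\mathbb L$, put

$$e_W(s)=\mathbb E|W(sY)|^2,\qquad \bar e_W(t)=\frac1t\int_{1-t}^1e_W(s)\,ds .$$

**Gradients.** Let $\mathcal A$ consist of the continuous $f:H\times[0,1]\to\mathbb R$ that are $C^1$, with gradient bounded on bounded sets, on each of finitely many closed slabs $H\times[\tau_i,\tau_{i+1}]$ covering the domain. Let $\mathbb G$ be the closure of $\{\nabla f:f\in\mathcal A\}$ in $\mathbb L$. Let $\mathcal P$ be the orthogonal projection onto $\mathbb G$, and set

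$$G=\mathcal PV .$$

We use two elementary facts.

- Every square-integrable radial field $g(R)\nabla R$ lies in $\mathbb G$, by approximating $g$ with functions in $C_c(0,\infty)$. In particular, $p$ and $\nabla R$ lie in $\mathbb G$.
- If $W\in\mathbb G$ and $0<s\le1$, then $W(s\,\cdot)\in\mathbb G$, because $f(s\,\cdot)/s\in\mathcal A$ for $f\in\mathcal A$.

**Speed on the base.** Put $\sigma(f)=\|\nabla_uf(Y)\|$, and for $W\in\mathbb G$ define

$$S(W)=\inf\big\{\liminf_n\sigma(f_n):\ f_n\in\mathcal A,\ \nabla f_n\to W\text{ in }\mathbb L\big\}.$$

This is a seminorm with values in $[0,\infty]$. A diagonal argument shows that it is lower semicontinuous, and that some sequence has $\nabla f_n\to W$ and $\sigma(f_n)\to S(W)$. We say that such a sequence *realizes* $S(W)$.

## Appendix B. Reduction to the Cone

Let $q$ be the density of $z$, and let $\mathcal G_D$ be the closure in $L^2(q)$ of the gradients of energies. We identify a field $b$ with the random vector $b(z)$. Define the random linear map

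$$A(u,\tau)=P_Du-\tau\xi .$$

Then $z=\xi+Ap$ and $\mathcal L_D(-b)=\|b-AV\|^2$. The optimal EqM-E field is $-b_D$, where $b_D$ is the projection of $AV$ onto $\mathcal G_D$.

Since $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$, we have $\|AW\|^2=\|P_DW_u\|^2+\|W_\tau\|^2$ for $W\in\mathbb L$. So $A$ is a contraction on $\mathbb L$, and its Hilbert-space adjoint satisfies $A^*AW\to W$ as $D\to\infty$.

To invert $A$ approximately, let $d=\lfloor\sqrt D\rfloor$ and

$$\Pi z=\big(P_dz,\ 1-|z-P_dz|\big),\qquad \hat\xi=\frac{z-P_dz}{|z-P_dz|}.$$

The map $\Pi:\mathbb R^D\to\mathcal H$ is 1-Lipschitz, with derivative $\Pi'(z)v=(P_dv,-\hat\xi\cdot v)$. In probability, $P_d\xi\to0$, $|\xi|\to1$, and $P_dy\to y$. Hence, for bounded $W\in\mathbb L$,

$$\Pi z\to p,\qquad \hat\xi-\xi\to0,\qquad \Pi'(z)AW\to W. \tag{5}$$

These limits hold in probability, and also in $L^2$ because $\mathbb E|\xi|^4$ is bounded.

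**Proposition 1 (The limiting problem).**

*(i) $\|b_D-AG\|\to0$. Consequently $\Gamma=\|V-G\|^2$ and $B_t=\bar e_G(t)$.*

*(ii) $B=S(G)^2$.*

*(iii) There are smooth, uniformly bounded $\hat m_D\ge0$ with $\big\|\hat m_D\nabla|\Pi z|-AV\big\|\to0$.*

*Proof.* **From $\mathbb R^D$ to the cone.** For an energy $\psi$, put

$$f_N(u,\tau)=\mathbb E_\xi\big[1_{|\xi|\le N}\,\psi(\xi+A(u,\tau))\big]\in\mathcal A .$$

Then $\nabla f_N=A^*(1_{|\xi|\le N}\nabla\psi)\to A^*\nabla\psi$ in $\mathbb L$, and $\nabla_uf_N(Y)=\mathbb P(|\xi|\le N)\nabla\psi(P_Dy)$. Therefore

$$A^*\mathcal G_D\subset\mathbb G,\qquad S(A^*\nabla\psi)\le\|\nabla\psi(P_Dy)\|. \tag{6}$$

**From the cone to $\mathbb R^D$.** Let $\mathcal A_0$ consist of the smooth, compactly supported functions of $\tau\in\mathbb R$ and finitely many coordinates of $u$ that are independent of $\tau$ near $\tau=1$. Given $f\in\mathcal A$, take

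$$f\big(P_nu,\ \max\{0,\min\{\tau,1-1/n\}\}\big),$$

then mollify it finely and cut it off far away. By bounded convergence, this gives $f_n\in\mathcal A_0$ with $\nabla f_n\to\nabla f$ in $\mathbb L$ and $\|\nabla f_n(Y)\|\to\sigma(f)$.

For $f\in\mathcal A_0$ and large $D$, the function $f\circ\Pi$ is an energy with gradient $\nabla_uf(\Pi z)-\partial_\tau f(\Pi z)\hat\xi$. By (5) and $\Pi P_Dy\to Y$,

$$\|\nabla(f\circ\Pi)-A\nabla f\|\to0,\qquad \|\nabla(f\circ\Pi)(P_Dy)\|\to\|\nabla f(Y)\|. \tag{7}$$

In particular, $\operatorname{dist}(AG,\mathcal G_D)\to0$.

(i) By (6), $A(V-G)$ is orthogonal to $\mathcal G_D$. So $b_D$ is also the projection of $AG$, and $\|b_D-AG\|\to0$. By Pythagoras, $E_D$ is asymptotically optimal exactly when

$$\|\nabla E_D+AG\|\to0. \tag{8}$$

The formulas for $\Gamma$ and $B_t$ follow from $\|AW\|\to\|W\|$, applied to $W=V-G$ and $W=1_{\gamma>1-t}G$.

(ii) By (8), $-A^*\nabla E_D\to G$. Lower semicontinuity and (6) give $B\ge S(G)^2$. Conversely, choose $f_n\in\mathcal A_0$ with $\nabla f_n\to G$ and $\|\nabla f_n(Y)\|\to S(G)$. By (7), the energies $-f_{n(D)}\circ\Pi$ satisfy (8) and attain the bound if $n(D)\to\infty$ slowly enough.

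(iii) By (5), $\nabla|\Pi z|-AY/\ell\to0$ in probability, and $\big|\nabla|\Pi z|\big|\le1$. Let $\hat\gamma=\max\{1-|z-P_dz|,1/D\}$. The bounded continuous function $c(\hat\gamma)\min\{|\Pi z|/\hat\gamma,L\}$ tends to $c(\gamma)\ell$ in probability. Mollify it finely to obtain $\hat m_D$. ∎

Mollification also shows that $\nabla|\Pi z|\in\mathcal G_D$. Part (iii), with the positive gain $\hat m_D+1/D$, shows that the optimal conformal loss tends to zero. The implicit loss is no larger.

## Appendix C. An Exact Law for the Linear Schedule

**Lemma 1 (From a layer to the base).** *For $W\in\mathbb G$, $S(W)^2\le\liminf_{t\to0}\bar e_W(t)$.*

*Proof.* Take $f_n\in\mathcal A$ with $\nabla f_n\to W$. Along a subsequence, $e_{\nabla f_n-W}(s)\to0$ for almost every $s$. For such $s$, the functions $f_n(s\,\cdot)/s$ show that $S(W(s\,\cdot))^2\le e_W(s)$.

As $s\to1$, $W(s\,\cdot)\to W$ in $\mathbb L$, by continuity of dilations in $L^2$. Lower semicontinuity gives $S(W)^2\le\operatorname{ess\,lim\,inf}_{s\to1}e_W(s)$, which implies the claim. ∎

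Let $V^0=(1-\gamma)Y=Y-p$, $G^0=\mathcal PV^0$, and $\Gamma_0=\|V^0-G^0\|^2$. Because $p\in\mathbb G$, we have $\Gamma_0=\operatorname{dist}(Y,\mathbb G)^2$. The field $Y$ is invariant under dilation, so for all $W\in\mathbb G$ and $0<s\le1$,

$$\int_0^se_{W-Y}=s\,\|W(s\,\cdot)-Y\|^2\ge s\,\Gamma_0. \tag{9}$$

**Proposition 2 (Gap equals speed).** $S(G^0)^2=\lim_{t\to0}\bar e_{G^0}(t)=\Gamma_0$.

*Proof.* **Shortening the cone.** Apply (9) to $W=G^0+p$. Equality holds at $s=1$, so subtraction gives $\bar e_{G^0-V^0}(t)\le\Gamma_0$. Since $|V^0|\le Lt$ when $\gamma>1-t$,

$$\limsup_{t\to0}\bar e_{G^0}(t)\le\Gamma_0 .$$

By Lemma 1, $S(G^0)$ is finite, and it remains to prove $\Gamma_0\le S(G^0)^2$.

**Lengthening the cone.** Let $f_n$ realize $S(G^0)$ and put $\alpha_n=\nabla_uf_n(Y)$. Pass to a weakly convergent subsequence and then to convex combinations (Mazur's lemma). We may thus assume that $\alpha_n\to\alpha$ in $L^2(\mu;H)$, with $\|\alpha\|\le S(G^0)$.

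Fix $\varepsilon>0$. Choose a smooth, compactly supported function $k$ of finitely many coordinates with $\|k(y)-y\cdot\alpha\|\le\varepsilon$. Extend $f_n$ to $1\le\tau\le2$ by

$$f_n(u,\tau)=f_n(u/\tau,1)+(\tau-1)\,k(u/\tau).$$

For $1<s\le2$,

$$\nabla f_n(sY)=\tfrac1s(\alpha_n,\,-y\cdot\alpha_n)+(0,k(y))+\tfrac{s-1}{s}\big(\nabla k(y),\,-y\cdot\nabla k(y)\big).$$

Let $w_n=f_n+\frac12|\cdot|^2$, so that $\nabla w_n(sY)-Y=\nabla f_n(sY)-(1-s)Y$. Then $\int_0^1e_{\nabla w_n-Y}\to\Gamma_0$. Moreover, uniformly for $1<s\le1+t\le2$,

$$\|\nabla w_n(sY)-Y\|\le S(G^0)+\varepsilon+C_\varepsilon t+o(1)\qquad(n\to\infty).$$

The function $w_n((1+t)\,\cdot)/(1+t)$ belongs to $\mathcal A$. The change of variables in (9) therefore gives $(1+t)\Gamma_0\le\int_0^{1+t}e_{\nabla w_n-Y}$. Letting $n\to\infty$,

$$(1+t)\Gamma_0\le\Gamma_0+t\,\big(S(G^0)+\varepsilon+C_\varepsilon t\big)^2 .$$

Subtract $\Gamma_0$, divide by $t$, and let $t\to0$ and then $\varepsilon\to0$. ∎

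Propositions 1 and 2 prove Theorem 1(i), since all quantities scale by $\lambda^2$.

## Appendix D. General Schedules and Norm Variation

For a bounded measurable $g$ on $[0,1]$, write $V_g=g(\gamma)Y$ and $S[g]=S(\mathcal PV_g)$. For $0<s\le1$, let $g_s(\gamma)=s\,g(\gamma/s)1_{\gamma<s}$.

**Lemma 2 (Compressing a schedule).** $S[g_s]^2\le3L^3s^3S[g]^2$.

*Proof.* We may assume $s<1$ and $S[g]<\infty$. Put $W=\mathcal PV_{g_s}$ and $I=\int_s^1e_W$. We bound $I$ by $S[g]$, and then $S(W)$ by $I$.

**Step 1.** Let $f_n$ realize $S[g]$, put $\alpha_n=\nabla_uf_n(Y)$, and define

$$\Psi_n(u,\tau)=s^2f_n\big((u,\tau)/\max\{s,\tau\}\big)\in\mathcal A .$$

Then $\nabla\Psi_n=1_{\gamma<s}\,s\nabla f_n(p/s)+Z_n$, where

$$Z_n=1_{\gamma>s}\,\frac{s^2}{\gamma}(\alpha_n,-y\cdot\alpha_n),\qquad \|Z_n\|^2\le L^2s^3(1-s)\,\sigma(f_n)^2 .$$

The field $J=1_{\gamma<s}\,s\,(V_g-\mathcal PV_g)(p/s)$ is orthogonal to $\mathbb G$. Indeed, for $W'\in\mathbb G$,

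$$\langle J,W'\rangle=s^2\langle V_g-\mathcal PV_g,\ W'(s\,\cdot)\rangle=0 .$$

Since $V_{g_s}=J+\nabla\Psi_n-Z_n+o(1)$ in $\mathbb L$, projection gives $W=\nabla\Psi_n-\mathcal PZ_n+o(1)$. On $\{\gamma>s\}$ this equals $Z_n-\mathcal PZ_n+o(1)$. Hence

$$I\le L^2s^3(1-s)\,S[g]^2. \tag{10}$$

**Step 2.** For $0<\varepsilon<1$, let $\varphi(\tau)=\tau-\varepsilon(\tau-s)_+$. Let $T(u,\tau)=\frac{\varphi(\tau)}{\tau}(u,\tau)$, which is the identity for $\tau\le s$. At a point $\gamma Y$ with $\gamma>s$,

$$T'(v_u,v_\tau)=\frac{\varphi(\gamma)}{\gamma}(v_u,v_\tau)-\frac{\varepsilon s}{\gamma}\,v_\tau Y,$$

so $T'$ has operator norm at most $1+\varepsilon L$.

Composition with $T$ preserves $\mathcal A$, and therefore $(T')^{\top}(W\circ T)\in\mathbb G$. This competitor agrees with $W$ for $\gamma<s$, and the target $V_{g_s}$ vanishes for $\gamma>s$. With $t=\varepsilon(1-s)$, minimality of $W$ gives

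$$I\le\frac{(1+\varepsilon L)^2}{1-\varepsilon}\int_s^{1-t}e_W .$$

Since $(1-\varepsilon)(1+\varepsilon L)^{-2}\ge1-3L\varepsilon$, we obtain $\bar e_W(t)\le3LI/(1-s)$. Lemma 1 and (10) complete the proof. ∎

*Proof of Theorem 1(ii).* The inequality $\liminf_tB_t\ge B$ follows from Lemma 1 and Proposition 1. We prove the comparisons in three steps.

**Step 1: $B$ is comparable to $\Gamma_0$.** Let $g(\gamma)=1-\gamma$, $\theta=\beta a^{3/2}<1$, and $\Lambda=\sqrt3L^{3/2}$. Then $c=\lambda(g-\beta g_a)$, and telescoping gives

$$\lambda g=\sum_{j=0}^{n-1}\beta^jc_{a^j}+\lambda\beta^ng_{a^n}.$$

Apply the seminorm $S[\cdot]$ to both identities. Use Lemma 2 and $S[g]^2=\Gamma_0$, and let $n\to\infty$. This yields

$$\frac{\lambda(1-\theta)}{\Lambda}\sqrt{\Gamma_0}\le\sqrt B\le\lambda(1+\Lambda\theta)\sqrt{\Gamma_0}.$$

**Step 2: lower bounds on the gaps.** For $\gamma<a$ we have $V=c(0)Y+c'(0)p$, with $c(0)>0$. Applying (9) to $W=(G-c'(0)p)/c(0)$ gives

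$$\Gamma\ge a\,c(0)^2\,\Gamma_0 .$$

Next, let $f_n$ realize $S(G^0)$ and put $k_n=2f_n(\cdot,1)-2f_n(0,0)-1$. Integration along a ray gives

$$k_n(y)-|y|^2=2\int_0^1(\nabla f_n-V^0)(\gamma Y)\cdot Y\,d\gamma .$$

Also $\|\nabla k_n(y)\|=2\sigma(f_n)$. By Proposition 2, $\mathcal K\le4(L^2+1)\Gamma_0$.

**Step 3: $\Gamma\le C\mathcal K$.** Choose a 1-Lipschitz $C^1$ function $\chi:\mathbb R\to[\frac12,2L]$ with $\chi(r)=\sqrt{1+r}$ on $[0,L^2-1]$. For a competitor $k$ in the definition of $\mathcal K$, put $h=\chi\circ k$. Then $|h-\ell|\le|k-|y|^2|$ and $|\nabla h|\le|\nabla k|$.

Extend $c$ by zero beyond $1$, let $Q(r)=\int_0^rc$, and define

$$f(u,\tau)=h^2\,Q(R/h),\qquad h=h(u/\tau),\quad R=|(u,\tau)| .$$

At $p=\gamma Y$,

$$\nabla f=h\,c(R/h)\,\nabla R+\frac{2hQ(R/h)-R\,c(R/h)}{\gamma}\,(\nabla h,\,-y\cdot\nabla h).$$

The fraction is bounded by $3L\sup c$. The function $h\mapsto h\,c(R/h)$ has Lipschitz constant at most $\sup c+\sup|c'|$, and $V=\ell\,c(R/\ell)\nabla R$. Therefore

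$$|\nabla f-V|\le C\big(|h-\ell|+|\nabla h|\big).$$

On the support of $\nu$, $f=O(\gamma)$ and $\nabla f$ is bounded. Multiplying $f$ by $\min\{1,(n\tau-1)_+\}$ thus gives elements of $\mathcal A$ whose gradients converge to $\nabla f$. So $\nabla f\in\mathbb G$, and taking the infimum over $k$ gives $\Gamma\le C\mathcal K$.

Steps 2 and 3 show that $\mathcal K$, $\Gamma_0$, and $\Gamma$ are comparable. Step 1 adds $B$. ∎

## Appendix E. The Energy and the Image Norm

*Proof of Theorem 2.* Here $V=Y-p$. Integrate along the interpolation segment and use (8):

$$\mathbb E\,E_D(\xi)-E_D(P_Dy)=-\int_0^1(A^*\nabla E_D)\cdot Y\,d\gamma\ \longrightarrow\ \phi(y):=\int_0^1G(\gamma Y)\cdot Y\,d\gamma$$

in $L^2(\mu)$. Because $V-G$ is orthogonal to $G$, $p$, and $\nabla R$,

$$\mathbb E\phi=\langle G,V+p\rangle=\|G\|^2+\langle V,p\rangle,\qquad \mathbb E[\phi/\ell]=\langle V,\nabla R\rangle .$$

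The limiting covariance is therefore

$$\operatorname{Cov}(-\phi,1/\ell)=\mathbb E[1/\ell]\big(\|G\|^2+\langle V,p\rangle\big)-\langle V,\nabla R\rangle. \tag{11}$$

Let $G_{\rm rad}=h'(R)\nabla R$, with $h(0)=0$, be the projection of $V=(\ell-R)\nabla R$ onto the radial fields. Explicitly,

$$h'(r)=\mathbb E[\ell-R\mid R=r]=\frac{\mathbb E[(\ell-r)_+/\ell]}{\mathbb E[1_{\ell>r}/\ell]}>0\qquad(0<r<\operatorname{ess\,sup}\ell).$$

The radial fields contain $p$ and $\nabla R$, so (11) also holds with $G_{\rm rad}$ and $h(\ell)$ in place of $G$ and $\phi$. They form a subspace of $\mathbb G$, so $\|G_{\rm rad}\|\le\|G\|$.

Hence (11) is at least $\kappa=\operatorname{Cov}(-h(\ell),1/\ell)$. This is positive because both arguments are strictly decreasing functions of the nonconstant variable $\ell$. ∎

## Appendix F. The Optimal Field on a Manifold

Assume (M), and let $\mathcal C=\{\gamma(y,1):0\le\gamma\le1,\ y\in M\}$. Away from the apex, $\mathcal C$ is a smooth manifold whose boundary is the base $\{\gamma=1\}$.

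In the coordinates $(R,y)$, its metric is $dR^2+R^2g$, where $g$ is the metric on $M$ induced by $y\mapsto Y/\ell$. Also $d\nu=dR\,d\omega$, where $\omega=\mu/\ell$. The weighted Laplacian is therefore

$$\Delta_\nu=\partial_R^2+R^{-2}\Delta_\omega,$$

with $\Delta_\omega$ the weighted Laplacian of $(M,g,\omega)$.

We use the following standard facts about second-order elliptic equations with smooth coefficients [16], [17]. Weak solutions are $C^2$ in the interior when the right side is Lipschitz. They are smooth where the right side is smooth, including up to a smooth boundary with the homogeneous Neumann condition. They are analytic up to that boundary when the coefficients, right side, and boundary are analytic.

**Proposition 3 (Sliding along the data).** *We have $G=\nabla_{\mathcal C}\Phi$ for a continuous function $\Phi$ on $\mathcal C$. The field $G$ is bounded, locally Lipschitz on $\mathcal C\setminus\{0\}$, and tangent to the base. Uniformly as $R\to0$,*

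$$G=\frac{c(0)}{\omega(M)}\nabla R+o(1).$$

*If $|y|$ is constant, then $G=V$. Otherwise $G$ does not vanish identically on the base, and in the analytic case its zeros there form a $\mu$-null set.*

*Proof.* The square-integrable tangential gradients of functions in $H^1_{\rm loc}(\mathcal C\setminus\{0\})$ form a closed subspace of $\mathbb L$. Let $\nabla_{\mathcal C}\Phi$ be the projection of $V$ onto it. In the coordinates $(\gamma,y)$ we have $V=c(\gamma)\partial_\gamma$ and $d\nu=d\gamma\,d\mu$. Since $c(1)=0$, $\Phi$ is a weak solution of

$$\Delta_\nu\Phi=c'(\gamma),\qquad \nabla_{\mathcal C}\Phi\cdot\nabla_{\mathcal C}\gamma=0\ \text{ on the base}.$$

**Regularity.** The solution is smooth off $\{\gamma=a\}$. Let $j$ be the jump of $c'$ at $a$, and put

$$\Theta=\frac{j\,(\gamma-a)_+^2}{2|\nabla_{\mathcal C}\gamma|^2}.$$

Then $\Theta\in C^{1,1}$ and $\Delta_\nu(\Phi-\Theta)$ is locally Lipschitz. Hence $\nabla_{\mathcal C}\Phi$ is locally Lipschitz.

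**The apex.** For $R<a$, the function $\Phi-c'(0)R^2/2$ is harmonic. Expand it in eigenfunctions of $-\Delta_\omega$. Since $M$ is connected, the zero eigenvalue is simple, and its coefficient is affine in $R$.

A positive eigenvalue can be written $\rho(\rho-1)$ with $\rho>1$. Its coefficient is a combination of $R^\rho$ and $R^{1-\rho}$, and finite energy excludes the second. The nonconstant modes together thus have $L^2(\omega)$ norm $O(R^{\rho_1})$, where $\rho_1>1$ is the smallest exponent. Interior estimates on rescaled annuli bound their gradient by $O(R^{\rho_1-1})$.

It follows that $\nabla_{\mathcal C}\Phi=w_0\nabla R+o(1)$ for a constant $w_0$, and we may normalize $\Phi=O(R)$. Test the projection against $\min\{R,r\}$, divide by $r$, and let $r\to0$. This gives $w_0\,\omega(M)=c(0)$.

**Identification with $G$.** The tangent field $V-\nabla_{\mathcal C}\Phi$ is orthogonal to $\mathbb G$, by restricting test functions to $\mathcal C$. It remains to show that $\nabla_{\mathcal C}\Phi\in\mathbb G$.

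By cutting off and smoothing, $\Phi$ is a limit in energy of smooth functions that vanish near the apex. Extend such a function slightly beyond the base, compose it with the nearest-point projection of a thin tubular neighborhood, and cut off away from the cone. The result lies in $\mathcal A$, and its gradient on $\mathcal C$ is the tangential one. Thus $G=\nabla_{\mathcal C}\Phi$.

**Zeros on the base.** If $|y|$ is constant, then $V$ is radial and $G=V$. Otherwise, the Poincaré inequality on $M$ and (3) give $\mathcal K>0$. Theorem 1 and continuity then give $e_G(1)\ge B>0$. In the analytic case, $|G|^2$ is a nonzero analytic function on the connected base, so its zero set is null. ∎

## Appendix G. The Limiting Sampler

Let $D>\dim M$ and $U=\mathbb R^D\setminus P_DM$. Write $q_\gamma$ for the density of $z$ given $\gamma$. On compact subsets of $U$, all derivatives of $q_\gamma$ are bounded uniformly in $\gamma$. Hence $q$ is smooth and positive on $U$.

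Call a velocity $b\in L^2(q)$ *balanced* if it is smooth on $U$ and $b-AV$ is orthogonal to $\mathcal G_D$. For $f\in C_c^\infty(U)$, this orthogonality gives

$$\langle b,\nabla f\rangle=\mathbb E\int_0^1c(\gamma)\,\frac{d}{d\gamma}f(z)\,d\gamma .$$

Integrating by parts in $\gamma$ and using $c'\ge-\lambda$, we obtain

$$\nabla\cdot(qb)=c(0)q_0+\int_0^1c'(\gamma)q_\gamma\,d\gamma\ \ge\ c(0)q_0-\lambda q. \tag{12}$$

The optimal implicit velocity $\mathbb E[AV\mid z]$ is balanced. So is $b_D$: it is locally the gradient of an $H^1$ function solving the elliptic equation in (12), and is therefore smooth on $U$.

**Lemma 3 (Occupation bound).** *Let $b$ be balanced, and let $\dot X=b(X)$, $X_0=\xi$, have lifetime $\zeta$ in $U$. For every Borel $f\ge0$,*

$$c(0)\,\mathbb E\int_0^\zeta e^{-\lambda t}f(X_t)\,dt\le\int f\,q. \tag{13}$$

*Proof.* Fix $x\in U$. Let $x_t$ be its backward trajectory and $J_t$ the Jacobian determinant of $x\mapsto x_t$. The density at $x$ of $X_t$ on $\{t<\zeta\}$ is $q_0(x_t)J_t$ while $x_t$ exists, and zero afterwards. Liouville's formula and (12) give

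$$-\frac{d}{dt}\big[e^{-\lambda t}q(x_t)J_t\big]\ge c(0)\,e^{-\lambda t}q_0(x_t)J_t .$$

Integrate in $t$, drop the nonnegative terminal term, and integrate against $f(x)$. ∎

Taking $f=|b|^2$ shows that, almost surely on $\{\zeta<\infty\}$, the trajectory has a limit at $\zeta$. That limit lies in $P_DM$, so the frozen sampler is defined for all time.

**Proposition 4 (Convergence of trajectories).** *Let $W=V$ or $W=G$. Suppose that $b^D$ is balanced and $\|b^D-AW\|\to0$, and let $X^D$ be its sampler. Then $\Pi X^D$ converges in law, locally uniformly in time, to a random path $p_t=\gamma_t(y_t,1)$ in $\mathcal C$. This path satisfies $p_0=0$ and, for $t>0$,*

$$\dot p_t=W(p_t),\qquad 0<\gamma_t<1 .$$

*If $W=V$, then $y_t$ is constant in time with law $\mu$, and $\dot\gamma_t=c(\gamma_t)$.*

*Proof.* Both fields are bounded, locally Lipschitz off the apex, and satisfy $|W_\tau|\le C(1-\gamma)$. Near the apex,

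$$W=w(y)\nabla R+o(1),\qquad \min w>0,\qquad \int w\,d\omega=c(0). \tag{14}$$

Here $w=c(0)\ell$ for $V$, and $w=c(0)/\omega(M)$ for $G$. By the Tietze–Dugundji theorem, extend $W$ to a bounded continuous field on $\mathcal H\setminus\{0\}$. Set $W(0)=0$.

**Compactness.** Put $p^D=\Pi X^D$. By (5), both $\Pi'b^D-W\circ\Pi$ and $\operatorname{dist}(\Pi\,\cdot,\mathcal C)$ tend to zero in $L^2(q)$. By (13), trajectories spend no time before $\zeta_D$ in the null set where $\Pi$ is not differentiable. Also by (13), for each $T$,

$$\mathbb E\int_0^{T\wedge\zeta_D}\Big(|\dot p^D_t-W(p^D_t)|^2+\operatorname{dist}(p^D_t,\mathcal C)^2\Big)dt\to0. \tag{15}$$

In particular, the $\frac12$-Hölder seminorms of the paths on $[0,T]$ are bounded in $L^2$. Also $p_0^D\to0$ in $L^2$. These two facts and (15) imply $\sup_{t\le T}\operatorname{dist}(p^D_t,\mathcal C)\to0$ in probability. Since $\mathcal C$ is compact, the path laws are tight.

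**Limit paths.** Along a subsequence, realize $(p^D,\zeta_D)\to(p,\zeta)$ almost surely, with $\zeta\in[0,\infty]$. Fatou's lemma, (5), and (13) give

$$c(0)\,\mathbb E\int_0^\zeta e^{-\lambda t}f(p_t)\,dt\le\int f\,d\nu, \tag{16}$$

first for bounded continuous $f\ge0$ and hence for all Borel $f\ge0$. The path therefore spends no time at the apex before $\zeta$. Bounded convergence and (15) yield $p_t=\int_0^tW(p_s)\,ds$ for finite $t\le\zeta$.

Since $|W_\tau|\le C(1-\gamma)$, Grönwall's inequality gives $\gamma_t<1$ at these times. If $\zeta$ were finite, then $X^D_{\zeta_D}\in P_DM$ would force $\gamma_\zeta=1$. Thus $\zeta=\infty$. By (14), $R$ increases at a rate bounded below near the apex. The path leaves it immediately and never returns.

**Uniqueness of the limit.** For small $r$, each path crosses $\{R=r\}$ exactly once, at a time $O(r)$ and with radial speed $w(y)+o(1)$. Let $\pi_r$ be the law of $y$ at this crossing. Change variables from $t$ to $R$ in (16). For almost every small $r$,

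$$\pi_r\le(1+o(1))\,\frac{w\,\omega}{c(0)}\qquad(r\to0).$$

Both $\pi_r$ and $w\omega/c(0)$ are probability measures. So $\pi_r\to w\omega/c(0)$ in total variation, outside a null set of radii.

The crossing point determines the whole path, by uniqueness for the ODE and the condition $p_0=0$. The total variation distance between two subsequential limit laws is therefore at most that between their crossing laws. Letting $r\to0$ shows that the limits coincide.

For $W=V$, the coordinate $y$ is constant along paths, and $w\omega/c(0)=\mu$. ∎

*Proof of Theorem 3.* **Exactness when $W=V$.** For $x\in\mathbb R^D$ we have $|x-P_dy|=|\Pi x-(P_dy,1)|$. Proposition 4 and the second-moment bound in its proof give

$$\limsup_{D\to\infty}W_1(\operatorname{law}X^D_t,\mu_D)\le L(1-\gamma_t).$$

The right side tends to zero because $c>0$ on $[0,1)$. This applies to the implicit optimum by Proposition 1(iii). It applies to EqM-E when $|y|$ is constant by Propositions 1(i) and 3.

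**The conformal fields.** Take $\hat m_D$ from Proposition 1(iii), and set

$$\delta_D=\big\|\hat m_D\nabla|\Pi z|-AV\big\|+1/D,\qquad m_D=\hat m_D+\delta_D .$$

At fixed $D$, $m_D$ is bounded above and below. So $\mathbb E[|m_Db-AV|^2/m_D]$ has a unique minimizer $b\in\mathcal G_D$, and $-b$ minimizes (4). The first-order condition says that $m_Db-AV$ is orthogonal to $\mathcal G_D$. Elliptic regularity makes $m_Db$ smooth on $U$, so it is balanced.

The competitor $\nabla|\Pi z|$ has weighted loss at most $(2\delta_D)^2/\delta_D$. Therefore

$$\|m_Db-AV\|^2\le4\delta_D\sup m_D\to0 .$$

The preceding exactness argument applies, which proves (iv).

**Collapse.** Suppose that $|y|$ is not constant, and apply Proposition 4 with $W=G$. Along each limit path, $\frac{d}{dt}\Phi(p_t)=|G(p_t)|^2$, and $\Phi$ is bounded. For $t\ge1$ the path stays away from the apex, so $|G(p_t)|^2$ is Lipschitz in time. Being integrable, it tends to zero. The closure of the path can therefore meet the base only at zeros of $G$.

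By Proposition 3, there is a compact $K\subset M$ with $\mu(K)>0$ such that $G$ has no zero on $K\times\{1\}$. In the analytic case, $\mu(K)$ can be taken arbitrarily close to one. Almost every path has positive distance from $K\times\{1\}$. Given $\varepsilon>0$, choose $\eta>0$ with

$$\mathbb P\Big(\inf_{t\ge0}\operatorname{dist}\big(p_t,K\times\{1\}\big)\le2\eta\Big)\le\varepsilon .$$

For each $T$, the same event with $t\le T$ is closed in path space. The map $\Pi$ is 1-Lipschitz, and $\Pi P_Dy\to(y,1)$ uniformly on $M$. The portmanteau theorem thus gives

$$\limsup_D\mathbb P\big(\operatorname{dist}(X_{T_D},P_DK)<\eta\big)\le\varepsilon+\limsup_D\mathbb P(T_D>T).$$

Letting $T\to\infty$ removes the last term and proves (iii).

For (ii), take $\varepsilon=\mu(K)/2$ and test with the 1-Lipschitz function $(\eta-\operatorname{dist}(\cdot,P_DK))_+$. This gives the bound with $\delta=\eta\,\mu(K)/2$. Constant times $T_D=t$ then give the remaining direction of (i). ∎
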